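\documentclass{article}
\usepackage{geometry,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}_K}
\newcommand{\lexmin}{\operatorname{lexmin}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textsc{Lower Bounds for the Smallest Argmax Functional and Its Equivariant Competitors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the continuous mapping theorem of Seijo and Sen for the smallest argmax can be extended. Their theorem uses an auxiliary functional of Baire class one. On the whole $d$-dimensional Skorohod space the least possible class is shown to be $d$. For $d\ge2$, no rule for selecting a point from the set of maximizers is of class one if it commutes with changes of origin and units in each coordinate. Class two is attainable, and so is class one if only translations are required. Two regression problems with uniform design and Gaussian errors are then treated. When a step function is fitted by least squares to an unknown $C^\infty$ function, the smallest optimal vector of change-points can be estimated consistently if and only if there are at most two change-points. For $d\ge2$, the smallest maximizer of a regression function in a strongly log-convex Denjoy--Carleman class can be estimated consistently if and only if the class is quasianalytic.
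\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}
When the limit of a sequence of objective functions has several maximizers, a limit theorem for M-estimators has to single out one of them. \citet{ss} take the lexicographically smallest one, the sargmax, on the Skorohod space $\D$ of a rectangle $K\subset\R^d$. They prove that it converges if the objective functions converge together with an auxiliary object, the pure jump process. Their functions are piecewise constant in the first coordinate and continuous in the others. The limit must have a unique maximizer on each flat stretch, with different maxima on different stretches.

Later work on general limits has concentrated on the whole set of maximizers and on inequalities for the limit laws; see \citet{fe15} and \citet{fr}, which extend \citet{fe04}. On the line, the smallest optimizer is semicontinuous (see \citealp{fe23}, for convex functions), and an extreme optimizer can be estimated from near optimizers, as in \citet{cht} and \citet{hns}. In higher dimensions the lexicographic minimum of a compact set is known to be Borel measurable (see, for instance, Claim A.2 of \citealp{ssw}). \citet{ass} show that the natural iterative algorithm for a sorted variant of it can be unstable. These results leave open whether a better auxiliary process, a better estimator or a better choice of maximizer would give a theory for all of $\D$.

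Our aim is to prove lower bounds for all three. We measure a functional by its Baire class, the number of iterated limits needed to obtain it from continuous functionals. The pure jump process is of class one. We show that an auxiliary functional for the sargmax on $\D$ can be of class $d$, but not of class $d-1$.

One may then try another rule for selecting a point from the set of maximizers. Such a rule is applied to localized parameters such as $(n(\zeta-\zeta_0),\sqrt n(\xi-\xi_0))$. To serve for all centers and rates, it has to commute with translations and with rescalings of each coordinate. For $d\ge2$ we obtain the following least possible classes, where an order rule is one that takes the smallest point in some total order.
\begin{center}
\begin{tabular}{l|ccc}
equivariance required & none & location & location and scale\\ \hline
all rules & $1$ & $1$ & $2$\\
order rules & $1$ & $d$ & $d$
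\end{tabular}
\end{center}
The first column is in essence classical selection theory \citep{krn}. The last one shows that no location-scale equivariant rule admits a theorem on all of $\D$ with an auxiliary functional as simple as the pure jump process.

The obstruction already occurs in least squares change-point regression. Consider a random sample from the model
\begin{equation}\label{model}
Y=g(Z)+\epsilon,
\end{equation}
where $Z$ is uniform on $[0,1]$, $\epsilon$ is an independent standard normal variable and $g$ is bounded and measurable. Let $\zeta(g)$ be the lexicographically smallest vector of change-points of a best $L^2$ approximation to $g$ by a step function with $k$ change-points. The case of one change-point and a unique optimum is studied by \citet{by} and \citet{bm}. Without uniqueness, we find that $\zeta(g)$ can be estimated consistently for all $g$ if $k=1$, and for all continuous $g$ if $k=2$. This becomes impossible for $k=2$ if $g$ may have one jump. For $k\ge3$ it is impossible even in a known $C^\infty$ one-parameter family. Throughout, consistency means convergence in probability at each fixed element of the model; no rate or uniformity is asked for.

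Section \ref{s2} contains the definitions and tools. Section \ref{s3} proves the lower bounds in the table, and Section \ref{s4} constructs rules that attain them. In Section \ref{s5} we treat model (\ref{model}) and find the smoothness needed to estimate the smallest maximizer of a regression function.

\section{Baire classes on the Skorohod space $\D$}\label{s2}
\subsection{Definitions and basic properties}
Let $K=[0,1]^d$. The space $\D$ of \citet{neu} consists of the functions on $K$ that have quadrant limits and are continuous from above. It is a separable metric space of bounded functions, in which uniform convergence implies convergence. If $f_n\to f$ in $\D$, there are coordinatewise increasing homeomorphisms $\lambda_n$ of $K$, tending uniformly to the identity, with $\|f_n\circ\lambda_n-f\|_\infty\to0$.

A maximizer of $f$ is a point at which some quadrant limit equals $\sup f$. Equivalently, it is a limit of points $u_n$ with $f(u_n)\to\sup f$. The set $A(f)$ of maximizers is nonempty and compact. We write $\lexmin A$ for the lexicographically smallest point of a compact set $A$, so that the sargmax is
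\[ s(f)=(s_1(f),\ldots,s_d(f))=\lexmin A(f). \]
The following property is well known; see \citet{fe15}.

\begin{lemma}\label{closed}
The set $\{(f,x):x\in A(f)\}$ is closed in $\D\times K$. Hence $\{f:A(f)\subset U\}$ is open for every open $U\subset\R^d$.
\end{lemma}
\begin{proof}
Let $f_n\to f$, $u_n\in A(f_n)$ and $u_n\to x$. Choose $v_n$ within $1/n$ of $u_n$ with $f_n(v_n)>\sup f_n-1/n$. Then $\lambda_n^{-1}(v_n)\to x$ and $f(\lambda_n^{-1}(v_n))\to\sup f$. The second claim follows from the compactness of $K\setminus U$.
\end{proof}

Recall that $\Sigma^0_1$ is the family of open sets, and that $\Sigma^0_{m+1}$ consists of the countable unions of complements of $\Sigma^0_m$ sets.

\begin{defn}[Baire class]
A map between separable metric spaces is of class $m\ge0$ if the preimage of every open set is in $\Sigma^0_{m+1}$.
\end{defn}

We use the following standard facts \citep[Sections 22 and 24]{ke}. A real function is of class $m\ge1$ if and only if it is a pointwise limit of functions of class $m-1$. Semicontinuous functions are of class one. Finite tuples and uniform limits of maps of class $m$ are of class $m$. A composition of maps of classes $m$ and $m'$ is of class $m+m'$. Finally, for each $m\ge1$ the Cantor set has a $\Sigma^0_m$ subset whose complement is not in $\Sigma^0_m$.

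\subsection{Auxiliary functionals and consistent estimators}
\begin{defn}[Auxiliary functional]
Let $\mathcal X\subset\D$ and $T:\mathcal X\to\R^d$. A map $J$ from $\mathcal X$ into a separable metric space is an auxiliary functional for $T$ if $f_n\to f$ in $\mathcal X$ and $J(f_n)\to J(f)$ together imply $T(f_n)\to T(f)$.
\end{defn}

\begin{lemma}\label{aux}
$T$ has an auxiliary functional of class $m$ if and only if $T$ is of class $m$.
\end{lemma}
\begin{proof}
If $J$ is auxiliary, $T$ is the composition of $f\mapsto(f,J(f))$ with a map that is continuous on the graph of $J$. For the converse take $J=T$.
\end{proof}

\noindent\textbf{Remark:} Consider the functions that are piecewise constant in the first coordinate, with finitely many jumps, and continuous in the others. The pure jump function in Theorem 3.1 of \citet{ss} records the increasing list $J(f)$ of jump times, a point of the disjoint union of the cubes $[0,1]^m$, $m\ge0$. If $f_n\to f$, every jump time of $f$ is a limit of jump times of $f_n$. So the functions with at most $m$ jumps form a relatively closed set, and $J$ is continuous on the $\Sigma^0_2$ set of those with exactly $m$ jumps. Thus $J$ is of class one.
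\medskip

The link between class one and consistent estimation goes back to \citet{ls}. We need only a familiar special case; compare \citet{co} and \citet{dp}.

\begin{lemma}\label{test}
For each $n$, let the law of the data depend on $p\in[0,1]$ continuously in total variation. For any statistics $\varphi_n$ with values in $[0,1]$ there is a $p$ with
\[ \limsup_{n\to\infty}\mathbf E_p|\varphi_n-\mathbf 1_{\mathbb Q}(p)|\ge\tfrac12. \]
\end{lemma}
\begin{proof}
Otherwise $\mathbb Q\cap[0,1]=\bigcap_m\bigcup_{n\ge m}\{p:\mathbf E_p\varphi_n>1/2\}$ would be a countable intersection of open sets, contrary to Baire's theorem.
\end{proof}

The hypothesis holds for $n$ observations from a regression model with standard normal errors whenever the regression function depends on $p$ continuously in $L^2$.

\subsection{Smooth families with prescribed maximizers}
Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function (Whitney). This gives the first part of the next lemma. We write $f_p$ for the restriction of $f(p,\cdot)$ to $K$.

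\begin{lemma}\label{real}
Let $P\subset[0,1]$ be compact and let $F\subset P\times K$ be closed, with nonempty sections $F_p$.
\begin{enumerate}[(i)]
\item There is $f\in C^\infty(\R^{1+d})$ with $A(f_p)=F_p$ for all $p\in P$.
\item There is $f\in C^\infty(\R^{1+d})$ such that $f_p$ is concave and $A(f_p)=\conv F_p$ for all $p\in P$. In this case too, $s(f_p)=\lexmin F_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (ii), enumerate the affine functions $\ell_i$ on $\R^d$ with rational coefficients in $[-1,1]$. Let $w_i\ge0$ be a smooth function whose zero set is the compact set $\{p\in P:\max_{F_p}\ell_i\ge0\}$. Let $\phi$ be smooth, convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
\begin{equation}\label{series}
f(p,x)=-\sum_i c_i\,w_i(p)\,\phi(\ell_i(x)),
\end{equation}
with $c_i>0$ so small that $\sum_i c_i\max_Pw_i<\infty$ and the series converges locally uniformly with all derivatives. Every term vanishes if $x\in\conv F_p$. Otherwise some $\ell_i$ is negative on $F_p$ and positive at $x$, so $f(p,x)<0$. The last claim holds because the points that are lexicographically at least a given point form a convex set.
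\end{proof}

Our families will often use Thomae's function $\tau$ on $[0,1]$. It equals $1/q$ at a reduced fraction with denominator $q$, and $0$ at the irrationals. It is upper semicontinuous, so $\{(p,u):0\le u\le\tau(p)\}$ is compact.

\section{Lower bounds for the sargmax functional and for equivariant rules}\label{s3}
We begin with the sargmax itself. The coding below imitates a fact from computability theory: the leftmost path through a computable binary tree can encode the halting problem.

\begin{thm}\label{t1}
For $1\le k\le d$, the coordinate $s_k$ is of class $k$ on $\D$. It is not of class $k-1$, even on a certain compact family of concave $C^\infty$ functions. Consequently, the least class of an auxiliary functional for $s$ on $\D$ is $d$.
\end{thm}
\begin{proof}
For $a\in[0,1]^{k-1}$ let $L_k(f,a)$ be the least $x_k$ among the $x\in A(f)$ with $(x_1,\ldots,x_{k-1})=a$, or $2$ if there is no such $x$. By Lemma \ref{closed}, $L_k$ is lower semicontinuous. Since $s_k(f)=L_k(f,s_1(f),\ldots,s_{k-1}(f))$, induction shows that $s_k$ is of class $k$.

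For the lower bound, identify $\Omega=\{0,1\}^{\mathbb N}$ with the Cantor set through $\omega\mapsto\sum_{i\ge1}2\omega(i)3^{-i}$. This map is increasing for the termwise order. Fix a bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$ and define $S:\Omega\to\Omega$ by
\[ (S\omega)(i)=1\iff\omega(\langle i,j\rangle)=0\text{ for some }j. \]
Writing $x_0=p$, consider the closed set
\begin{equation}\label{F}
F=\{(p,x_1,\ldots,x_d)\in\Omega^{d+1}:\ x_l(i)+x_{l-1}(\langle i,j\rangle)\ge1\text{ for all }i,j\text{ and }1\le l\le d\}.
\end{equation}
The constraints say that $x_l\ge Sx_{l-1}$ termwise. Every admissible initial segment $(p,x_1,\ldots,x_l)$ can be completed, so
\[ \lexmin F_p=(Sp,S^2p,\ldots,S^dp). \]

We claim that for any $\Sigma^0_k$ sets $E_1,E_2,\ldots\subset\Omega$ there is a continuous $\psi:\Omega\to\Omega$ with $S^k\psi(\omega)=(\mathbf 1_{E_i}(\omega))_{i\ge1}$. This is clear for $k=0$, if $\Sigma^0_0$ denotes the clopen sets. For $k\ge1$, write $E_i=\bigcup_j(\Omega\setminus E'_{\langle i,j\rangle})$ with all $E'_m$ in $\Sigma^0_{k-1}$. The map $\psi$ that the induction hypothesis gives for $(E'_m)$ has the required property.

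Choose $E_1$ so that its complement is not in $\Sigma^0_k$. This complement is $\{\omega:S^k\psi(\omega)<1/2\}$, so $S^k$ is not of class $k-1$. Lemma \ref{real}(ii) gives a continuous family of concave smooth functions $f_p$, $p\in\Omega$, with $s_k(f_p)=S^kp$. The last assertion follows from Lemma \ref{aux}.
\end{proof}

\noindent\textbf{Remark:} Apply the theorem in dimension $d-1$ to functions that do not depend on the first coordinate. It follows that for $d\ge3$ no auxiliary functional of class one can replace the uniqueness hypotheses of \citet{ss}, even within their space of piecewise constant functions.
\medskip

We now allow any deterministic choice of a point from the set of maximizers.

\begin{defn}[Selection rules]
A rule $\sigma$ assigns to every nonempty compact $A\subset\R^d$ a point $\sigma(A)\in A$. It is of class $m$ if $f\mapsto\sigma(A(f))$ is of class $m$ on $\D$. It is
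\begin{enumerate}[(i)]
\item location equivariant if it commutes with translations;
\item location-scale equivariant if it commutes with all maps $x\mapsto(a_j+b_jx_j)_{j\le d}$ with $b_j>0$;
\item an order rule if $\sigma(B)=\sigma(A)$ whenever $\sigma(A)\in B\subset A$.
\end{enumerate}
\end{defn}

The rule $\lexmin$ has all three properties.

\begin{thm}\label{t2}
No rule is of class zero. Moreover:
\begin{enumerate}[(i)]
\item If $d\ge2$, no location-scale equivariant rule $\sigma$ is of class one. In fact, there are $f\in C^\infty(\R^{1+d})$, a coordinate $j$ and numbers $b,c$ with $|b-c|\ge1/2$ such that, for $p\in[0,1]$, $\sigma_j(A(f_p))$ equals $b$ if $p$ is rational and $c$ otherwise.
\item No location equivariant order rule is of class $d-1$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first claim, take $u\ne v$ in $K$ and apply Lemma \ref{real}(i) to $([0,\frac12]\times\{u\})\cup([\frac12,1]\times\{v\})$. This set contains the graph of no continuous function on $[0,1]$.

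(i) We use sets on which the last $d-2$ coordinates vanish, and omit those coordinates. Put
\[ c'=\sigma_1([0,1]\times\{0\}),\qquad c=\sigma_2(\{0\}\times[0,1]). \]
Choose $a,b\in\{0,1\}$ with $|a-c'|\ge1/2$ and $|b-c|\ge1/2$, and let
\[ L=(\{a\}\times[0,1])\cup([0,1]\times\{b\}). \]
Since $\sigma(L)\in L$, either $\sigma_2(L)=b$ or $\sigma_1(L)=a$. The two cases are symmetric, so assume the first.

For $t\in[0,1]$ let $L_t$ be the image of $L$ under $(x_1,x_2)\mapsto(a+t(x_1-a),x_2)$. Equivariance gives $\sigma_2(L_t)=b$ for $t>0$. On the other hand, $L_0$ is a translate of $\{0\}\times[0,1]$, so $\sigma_2(L_0)=c$. The set $L_t$ is the fixed segment $L_0$ with a horizontal arm of length $t$. Hence $\{(p,x):x\in L_{\tau(p)}\}$ is closed, and Lemma \ref{real}(i) gives the required $f$. The irrationals do not form a $\Sigma^0_2$ set, so $\sigma$ is not of class one.

(ii) For $x\ne y$ write $x\prec y$ if $\sigma(\{x,y\})=x$. Then $\sigma(A)$ precedes every other point of $A$. In particular there are no cycles of length three, so $\prec$ is a total order. It is translation invariant. Thus $C=\{v:0\prec v\}$ is closed under addition and contains exactly one of $\pm v$ for each $v\ne0$.

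Let $v\in C$, and let $mv$ be the point selected from the segment $\{tv:0\le t\le1\}$. If $m=1$, then $-v\in C$. If $0<m<1$, then $\pm tv\in C$ for small $t>0$. Both are impossible, so $m=0$. Therefore $tv\in C$ for $0<t\le1$, and by addition for all $t>0$.

So $C$ is a convex cone that omits the origin, and we conclude as in the classical description of ordered vector spaces \citep{hw}. There is a unit vector $u_1$ with $u_1\cdot v\ge0$ on $C$, and then $u_1\cdot v>0$ implies $v\in C$. Repeating this in $u_1^\perp$, we obtain an orthonormal basis $u_1,\ldots,u_d$ in which $\prec$ is lexicographic.

The map $T(y)=(\frac12,\ldots,\frac12)+\frac1{2d}\sum_jy_ju_j$ sends $K$ into $K$, and $\sigma(TB)=T(\lexmin B)$. Apply Lemma \ref{real}(i) to the sets $TF_p$, with $F$ as in (\ref{F}). If $\sigma$ were of class $d-1$, so would be $S^d$, which was ruled out above.
\end{proof}

\section{On the sharpness of the lower bounds}\label{s4}
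By Theorem \ref{t1}, the rule $\lexmin$ attains the bound of Theorem \ref{t2}(ii). The next result supplies the remaining entries of the table. It also shows that scale equivariance cannot be dropped from Theorem \ref{t2}(i).

\begin{thm}\label{t3}
In every dimension there exist
\begin{enumerate}[(i)]
\item an order rule of class one;
\item a location-scale equivariant rule of class two;
\item a location equivariant rule of class one.
\end{enumerate}
The rule in (iii) satisfies $\sigma(A_n)\to\sigma(A)$ whenever $A_n\supset A$ and $A_n\to A$ in the Hausdorff metric.
\end{thm}
\begin{proof}
Let $\gamma:[0,\infty)\to\R^d$ be a continuous surjection with $\gamma([0,1])=K$. Let $a(A)$ and $b(A)$ be the lower and upper corners of the smallest rectangle containing $A$. By Lemma \ref{closed}, the coordinates of $a(A(f))$ and $b(A(f))$ are semicontinuous in $f$.

(i) Select the first point of $A$ visited by $\gamma$. The time of the first visit to $A(f)$ is lower semicontinuous in $f$.

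(ii) Put $\gamma_{a,b}(t)=(a_j+(b_j-a_j)\gamma_j(t))_{j\le d}$ for $t\in[0,1]$, and select the first point of $A$ visited by $\gamma_{a(A),b(A)}$. This rule is location-scale equivariant. The function
\[ (f,a,b)\mapsto\min\big(\{t\in[0,1]:\gamma_{a,b}(t)\in A(f)\}\cup\{1\}\big) \]
is lower semicontinuous by Lemma \ref{closed}. Substituting the corners, which are of class one, gives class two.

(iii) We use the maximum norm. For each $m\ge1$, well-order the finite nonempty subsets $E$ of $2^{-m}\mathbb Z^d$ so that smaller cardinalities come first. Let $E_m(A)$ be the first $E$ whose open $2^{-m}$-neighborhood contains a translate of $A$. By minimality, every point of $E_m(A)$ is within $2^{-m}$ of that translate. Hence
\[ N_m=E_m(A)-a(E_m(A)) \]
is within Hausdorff distance $2^{1-m}$ of $A-a(A)$.

Let $q_0=0$, and let $q_m$ be the point of $N_m$ nearest to $q_{m-1}$, with ties broken lexicographically. Then $|q_{m+1}-q_m|\le3\cdot2^{-m}$ for $m\ge1$. So $q_m$ converges, uniformly in $A$, to a point of $A-a(A)$. Define
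\[ \sigma(A)=a(A)+\lim_mq_m. \]
The sets $E_m(A)$ do not change when $A$ is translated, so $\sigma$ is location equivariant.

By Lemma \ref{closed}, the $f$ for which a given open set contains a translate of $A(f)$ form an open set. Thus $\{f:E_m(A(f))=E\}$ is a difference of two open sets, and lies in $\Sigma^0_2$. The point $q_m$ is a function of $(E_1,\ldots,E_m)$, which takes countably many values, so $q_m$ is of class one. The same is then true of its uniform limit and of $\sigma$.

Finally, let $A_n\supset A$ and $A_n\to A$. The inclusion shows that $E_m(A_n)$ cannot precede $E_m(A)$. For large $n$ it cannot follow $E_m(A)$, because an open set containing $A$ contains $A_n$. So $q_m(A_n)=q_m(A)$ eventually for each $m$. As $a(A_n)\to a(A)$, we get $\sigma(A_n)\to\sigma(A)$.
\end{proof}

\section{Applications}\label{s5}
\subsection{Estimation through near maximizers}
We first describe the estimators used in the positive results. Let $f$ be continuous on a compact convex polytope $\Delta\subset\R^d$, and define $A(f)$ and $s(f)$ over $\Delta$. Suppose that estimates $f_n$ satisfy $\mathbf P(\|f_n-f\|_\infty\le r_n)\to1$ for a known sequence $r_n\downarrow0$. As in \citet{cht}, let $\hat A_0$ be the closure of $\{f_n\ge\sup f_n-2r_n\}$. With probability tending to one,
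\begin{equation}\label{sandwich}
A(f)\subset\hat A_0\subset\{f\ge\max f-4r_n\}.
\end{equation}
Put $\epsilon_0=r_n$ and, for $1\le j\le d$,
\[ \epsilon_j=1/\log(e+1/\epsilon_{j-1}),\qquad \hat A_j=\Big\{x\in\hat A_{j-1}:x_j\le\min_{y\in\hat A_{j-1}}y_j+\epsilon_j\Big\}. \]

Call $f$ \emph{tame} if it is definable in a polynomially bounded o-minimal expansion of the real field. Functions that are analytic near $\Delta$ are tame. In such a structure the \L ojasiewicz inequality holds \citep[4.14]{dm}: if $u\ge0$ is continuous and definable on $\Delta$, with nonempty zero set $B$, then $\dist(x,B)\le Cu(x)^\beta$ on $\Delta$ for some $C,\beta>0$.

\begin{lemma}\label{near}
\begin{enumerate}[(i)]
\item If $s(f)$ is the only maximizer with first coordinate $s_1(f)$, then $\lexmin\hat A_0\to s(f)$ in probability.
\item If $f$ is tame, then $\lexmin\hat A_d\to s(f)$ in probability.
\end{enumerate}
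\end{lemma}
\begin{proof}
We may argue along a deterministic sequence satisfying (\ref{sandwich}). Every limit point of $\lexmin\hat A_0$ is a maximizer with first coordinate at most $s_1(f)$. This proves (i).

For (ii), let $A_j=\{x\in A(f):x_i=s_i(f)\text{ for }i\le j\}$. We show that there are $C_j,\beta_j>0$ such that, for large $n$,
\[ A_j\subset\hat A_j\subset\{x:\dist(x,A_j)\le C_j\epsilon_j^{\beta_j}\}. \]
For $j=0$ apply the \L ojasiewicz inequality to $\max f-f$. Assume the claim for $j-1$. For large $n$ we have $C_{j-1}\epsilon_{j-1}^{\beta_{j-1}}\le\epsilon_j$, so the minimum in the definition of $\hat A_j$ lies in $[s_j(f)-\epsilon_j,s_j(f)]$. This gives $A_j\subset\hat A_j$. It also shows that
\[ u(x)=\dist(x,A_{j-1})+(x_j-s_j(f))_+ \]
is at most $2\epsilon_j$ on $\hat A_j$. The function $u$ is definable with zero set $A_j$, so the inequality completes the induction. Finally, $A_d=\{s(f)\}$.
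\end{proof}

\subsection{Least squares with several change-points}
We return to model (\ref{model}). Let $G$ be a primitive of $g$, and let $0=\zeta_0\le\zeta_1\le\cdots\le\zeta_k\le\zeta_{k+1}=1$. The best step function with these change-points has level $\alpha_j$, the mean of $g$, on $(\zeta_j,\zeta_{j+1}]$. Its squared error is $\int g^2-H_g(\zeta)$, where
\[ H_g(\zeta)=\sum_{j=0}^k\frac{(G(\zeta_{j+1})-G(\zeta_j))^2}{\zeta_{j+1}-\zeta_j},\qquad 0/0=0. \]
The function $H_g$ is continuous, and $\zeta(g)$ is its smallest maximizer.

\begin{thm}\label{t4}
In model (\ref{model}), $\zeta(g)$ has a consistent estimator over each of the following sets:
\begin{enumerate}[(a)]
\item all bounded measurable $g$, if $k=1$;
\item all continuous $g$, if $k=2$;
\item all $g$ that are analytic near $[0,1]$, for any fixed $k$.
\end{enumerate}
For each $k\ge2$ there is a family $\{g_p:p\in[0,1]\}$ over which $\zeta(g)$ has no consistent estimator. If $k\ge3$, then $g_p(x)$ is $C^\infty$ in $(p,x)$. If $k=2$, it is $C^\infty$ except for one jump in $x$, of fixed location and size.
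\end{thm}

Two elementary observations will be used. Suppose that $g$ is not almost everywhere equal to a step function with fewer than $k$ jumps. Then every optimal fit has $k$ distinct interior change-points and distinct consecutive levels. Indeed, a fit with fewer jumps can be improved by splitting a piece on which $G$ is not affine. Further, differentiating the error in $\zeta_j$ with the levels fixed gives
\begin{equation}\label{mid}
g(\zeta_j)=\tfrac12(\alpha_{j-1}+\alpha_j)\quad\text{if $g$ is continuous at $\zeta_j$.}
\end{equation}

The negative part requires functions with a whole arc of optimal fits. Let $k\ge2$, and let $g_0$ be a step function on a compact interval, with primitive $G_0$. Put
\[ \Phi(\zeta,y)=\sum_{j=0}^k\frac{(y_{j+1}-y_j)^2}{\zeta_{j+1}-\zeta_j}, \]
where $(\zeta_0,y_0)$ and $(\zeta_{k+1},y_{k+1})$ are fixed at the ends of the graph of $G_0$. If $G=G_0$ at both ends, then $H_g(\zeta)=\Phi(\zeta,G(\zeta_1),\ldots,G(\zeta_k))$. Fix interior points $z_1<\cdots<z_k$ for which the fit to $g_0$ has distinct consecutive levels $\alpha_j$, and write
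\[ m_j=\tfrac12(\alpha_{j-1}+\alpha_j),\qquad e_j=\operatorname{sign}(\alpha_{j-1}-\alpha_j),\qquad H^*=H_{g_0}(z). \]
We call $(z,G_0(z_1),\ldots,G_0(z_k))$ the base point.

\begin{lemma}\label{barrier}
Let $N$ be large enough and set
\[ U_j(x)=G_0(z_j)+m_j(x-z_j)-e_jN(x-z_j)^2,\qquad j<k. \]
Near $z_k$ there are a smooth function $U_k$ and a smooth curve $c$ in $\R^k$ with
\[ U_k(z_k)=G_0(z_k),\quad U_k'(z_k)=m_k,\quad c(z_k)=z,\quad c_k(x)=x,\quad c_1'(z_k)\ne0, \]
and with the following property. If $(\zeta,y)$ is near the base point and
\begin{equation}\label{bar}
e_j(y_j-U_j(\zeta_j))\le0,\qquad 1\le j\le k,
\end{equation}
then $\Phi(\zeta,y)\le H^*$. Equality holds if and only if $\zeta=c(\zeta_k)$ and $y_j=U_j(\zeta_j)$ for all $j$.
\end{lemma}
\begin{proof}
At the base point,
\begin{equation}\label{partials}
\frac{\partial\Phi}{\partial y_j}=2(\alpha_{j-1}-\alpha_j),\qquad \frac{\partial\Phi}{\partial\zeta_j}=\alpha_j^2-\alpha_{j-1}^2=-m_j\frac{\partial\Phi}{\partial y_j}.
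\end{equation}
Substitute $y_j=U_j(\zeta_j)$ for $j<k$. By (\ref{partials}), the gradient of the resulting function in $(\zeta_1,\ldots,\zeta_{k-1})$ vanishes at the base point. Its Hessian in these variables is a matrix independent of $N$ minus $4N\operatorname{diag}(|\alpha_{j-1}-\alpha_j|)$, so it is negative definite for large $N$. By local strict concavity and the implicit function theorem, there is a unique nearby maximizer $w(\zeta_k,y_k)$ in these variables, and it is smooth. Let $V(\zeta_k,y_k)$ be the maximum value.

The partial derivatives of $V$ at the base point are given by (\ref{partials}) with $j=k$. So the equation $V(x,U_k(x))=H^*$ defines a smooth $U_k$ with the stated value and slope. Put $c(x)=(w(x,U_k(x)),x)$. Near $z$, the function
\[ \Theta(\zeta)=\Phi(\zeta,U_1(\zeta_1),\ldots,U_k(\zeta_k)) \]
is at most $H^*$, with equality exactly on the curve $c$. Since $e_j\,\partial\Phi/\partial y_j>0$ near the base point, the inequality and its case of equality follow.

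It remains to show that $c_1'(z_k)\ne0$. The gradient of $\Theta$ vanishes along $c$, so the Hessian of $\Theta$ at $z$ annihilates $c'(z_k)$. This Hessian is tridiagonal, and its $(j,j+1)$ entry is
\[ -\frac{2(m_j-\alpha_j)(m_{j+1}-\alpha_j)}{z_{j+1}-z_j}\ne0. \]
If $c_1'(z_k)$ were zero, the first $k-1$ rows would give in turn $c_2'(z_k)=\cdots=c_k'(z_k)=0$. But $c_k'=1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t4}: }
\emph{Step 1: the estimators.} Take $G(0)=0$ and $G_n(x)=n^{-1}\sum_iY_i\mathbf 1_{Z_i\le x}$. By Donsker's theorem, $\|G_n-G\|_\infty=O_{\mathbf P}(n^{-1/2})$. Define
\[ H_n(\zeta)=\sum_{j=0}^k\ \max_{|\alpha|\le\log n}\big\{2\alpha(G_n(\zeta_{j+1})-G_n(\zeta_j))-\alpha^2(\zeta_{j+1}-\zeta_j)\big\}. \]
For large $n$ the same formula with $G$ gives $H_g$. Hence $\|H_n-H_g\|_\infty=O_{\mathbf P}(n^{-1/2}\log n)$, and Lemma \ref{near} applies with $r_n=n^{-1/3}$. Its first part gives (a). Its second part gives (c), because
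\[ H_g(\zeta)=\sum_j(\zeta_{j+1}-\zeta_j)\Big(\int_0^1g(\zeta_j+u(\zeta_{j+1}-\zeta_j))\,du\Big)^2 \]
is then analytic.

In case (b), if $g$ is constant then $\zeta(g)=(0,0)$, and this equals $\lexmin\hat A_0$ whenever (\ref{sandwich}) holds. Otherwise, let $\zeta$ be a maximizer and let $\bar\alpha$ be the mean of $g$ on $(\zeta_1,1]$. The point $\zeta_1$ determines $\alpha_0$ and $\bar\alpha$, and by (\ref{mid}) it also determines $\alpha_1$. Moreover,
\[ \max H_g=\zeta_1\alpha_0^2+(1-\zeta_1)\bar\alpha^2+(1-\zeta_1)(\alpha_1-\bar\alpha)^2\,\frac{\zeta_2-\zeta_1}{1-\zeta_2}. \]
Here $\alpha_1\ne\bar\alpha$ because $\alpha_1\ne\alpha_2$, and the last fraction is strictly increasing in $\zeta_2$. So $\zeta_1$ determines $\zeta_2$, and Lemma \ref{near}(i) applies.

\emph{Step 2: a step function with exactly two optimal fits.} For the negative part we may work on any compact interval and rescale afterwards. If $g_0$ is a step function with more than $k$ jumps, optimal change-points are jumps of $g_0$. Indeed, by (\ref{mid}) any other change-point could be moved slightly, with the levels fixed, without changing the error. The levels would then no longer be means, contradicting optimality.

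For $k=2$, let $g_0$ take the values $3,0,1,0$ on the four unit intervals of $(-1,3]$. The pairs $(0,1)$, $(0,2)$ and $(1,2)$ have errors $\frac12$, $\frac12$ and $\frac92$. So the optimal fits are
\[ z=(0,1)\text{ with levels }(3,0,\tfrac12),\qquad \tilde z=(0,2)\text{ with levels }(3,\tfrac12,0). \]

For $k\ge3$ we work on $(2-k,11]$. Let $g_0=3i$ on $(-i,1-i]$ for $1\le i\le k-2$, and let $g_0$ take the values
\[ 0,\ 1,\ -\tfrac13,\ 1,\ 0\quad\text{on}\quad(0,3],\ (3,4],\ (4,7],\ (7,8],\ (8,11]. \]
A fit that omits one of the $k-2$ jumps $3-k,\ldots,0$ has error at least $9/2$. A fit that uses them all has error at most $\int_0^{11}g_0^2=7/3$. For the two remaining change-points, the contribution of $(0,11]$ to $H_{g_0}$ is as follows.
\[ \begin{array}{cccccc}(3,4)&(3,7)&(3,8)&(4,7)&(4,8)&(7,8)\\ \hline 1&1/4&1/5&5/6&1/4&1\end{array} \]
So the optimal fits are $z=(3-k,\ldots,0,3,4)$ and $\tilde z=(3-k,\ldots,0,7,8)$. They have the \emph{same} levels, $(3(k-2),\ldots,3,0,1,0)$.

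In both cases $z_1=\tilde z_1$, $z$ precedes $\tilde z$, and every jump of $g_0$ is used by one of the two fits. Apply Lemma \ref{barrier} to both with the same $N$, and mark the objects belonging to $\tilde z$ with a tilde. From the listed values,
\[ e_jg_0(z_j-)>e_jm_j>e_jg_0(z_j+), \]
and likewise for $\tilde z$. Therefore
\begin{equation}\label{strict}
e_j(G_0(x)-U_j(x))<0\quad\text{for $x\ne z_j$ near $z_j$,}
\end{equation}
and likewise for $\tilde z$. Fix neighborhoods of the two base points on which the lemma and (\ref{strict}) hold.

\emph{Step 3: smoothing.} Near each jump $v$ of $g_0$ define a function $B_v$ as follows.
\begin{itemize}
\item At a shared point $v=z_j=\tilde z_j$, where $e_j=\tilde e_j=1$, take $\min(U_j,\tilde U_j)$.
\item At $v=z_k$ take $U_k(x)-e_k(x-z_k)^2$.
\item At any other point $z_j$ or $\tilde z_j$ take $U_j$ or $\tilde U_j$, respectively.
\end{itemize}
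For $k\ge3$ we have $U_j=\tilde U_j$ at the shared points, so every $B_v$ is smooth. For $k=2$ the slopes at $0$ are $m_1=3/2$ and $\tilde m_1=7/4$. Then $B_0$ has one corner, and equals $\tilde U_1$ to the left of it.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For small $\delta>0$ put $\chi_v(x)=\chi((x-v)/\delta)$. As $\tilde c_1'(\tilde z_k)\ne0$, we can choose $\rho\ne0$ so that the arc
\[ \Gamma(u)=\tilde c(\tilde z_k+\rho u),\qquad 0\le u\le1, \]
stays within $\delta/2$ of $\tilde z$ and has a strictly decreasing first coordinate. Let $h\ge0$ be a smooth function on $\R^2$ whose zero set is
\[ \{(p,\tilde z_k+\rho u):p\in[0,1],\ 0\le u\le\tau(p)\}. \]
Define $g_p=G_p'$, where
\[ G_p=G_0+\sum_v\chi_v\,(B_v-G_0)-\eta\,\tilde e_k\,\chi_{\tilde z_k}\,h(p,\cdot) \]
and $\eta>0$ is so small that the last term has derivative bounded by $1$ for all $p\in[0,1]$. Since $\chi_v=1$ near $v$, the family $g_p$ has the smoothness stated in the theorem. Also, $G_p=G_0$ at the ends of the interval and at every $v$.

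\emph{Step 4: the maximizers.} Each $B_v-G_0$ is Lipschitz and vanishes at $v$. So $g_p-g_0$ is bounded uniformly in $p$ and $\delta$, and is supported on a set of length $O(\delta)$. Thus $g_p\to g_0$ in $L^2$ as $\delta\to0$, uniformly in $p$. Since $H_g(\zeta)^{1/2}$ is the norm of an orthogonal projection of $g$, we get $H_{g_p}\to H_{g_0}$ uniformly; also $G_p\to G_0$ uniformly. Fix $\delta$ so small that, for all $p$ and every maximizer $\zeta$ of $H_{g_p}$, the point $(\zeta,G_p(\zeta_1),\ldots,G_p(\zeta_k))$ lies in one of the two neighborhoods from Step 2.

In those neighborhoods both $G_0$ and the $B_v$ satisfy (\ref{bar}), and hence so does $G_p$. By Lemma \ref{barrier}, $\max H_{g_p}=H^*$, and this value is attained at $z$ and $\tilde z$.

Near $z$, equality requires $G_p(\zeta_k)=U_k(\zeta_k)$. By (\ref{strict}) and the choice of $B_{z_k}$ this forces $\zeta_k=z_k$, so $\zeta=z$.

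Near $\tilde z$, equality requires $\zeta=\tilde c(\zeta_k)$ and $G_p(\zeta_k)=\tilde U_k(\zeta_k)$. By (\ref{strict}) the latter forces $\chi_{\tilde z_k}(\zeta_k)=1$ and $h(p,\zeta_k)=0$. So $\zeta=\Gamma(u)$ with $0\le u\le\tau(p)$. Conversely, at such a point $G_p(\zeta_j)=\tilde U_j(\zeta_j)$ for all $j$; for $k=2$ this uses $\Gamma_1(u)\le0$.

The set of maximizers of $H_{g_p}$ is therefore exactly
\[ \{z\}\cup\{\Gamma(u):0\le u\le\tau(p)\}. \]
If $p$ is irrational, this set is $\{z,\tilde z\}$ and $\zeta(g_p)=z$. If $p$ is rational, then $\Gamma_1(\tau(p))<z_1$, so $\zeta(g_p)=\Gamma(\tau(p))$, which is within $\delta$ of $\tilde z$. Given a consistent estimator, the indicator that it is closer to $\tilde z$ than to $z$ would contradict Lemma \ref{test}. \hfill$\square$

\subsection{Locating the peak of a regression function}
Consider now a random sample from $Y=f(X)+\epsilon$, where $X$ is uniform on $K$ and $\epsilon$ is an independent standard normal variable. Let $1\le M_0\le M_1\le\cdots$ be strongly log-convex, meaning that $M_j/j!$ is log-convex. The Denjoy--Carleman class $\mathcal C^M$ consists of the $f$ that are smooth on a neighborhood of $K$ and satisfy there
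\[ |\partial^\nu f|\le C^{|\nu|+1}M_{|\nu|}\quad\text{for all multi-indices }\nu, \]
with $C$ depending on $f$. It is quasianalytic when $\sum_jM_j/M_{j+1}=\infty$. For example, $M_j=j!$ gives the analytic functions, while the Gevrey classes $M_j=(j!)^\kappa$ with $\kappa>1$ are not quasianalytic.

\begin{thm}\label{t5}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item If $\sum_jM_j/M_{j+1}=\infty$, then $s(f)$ has a consistent estimator over $\mathcal C^M$.
\item If $\sum_jM_j/M_{j+1}<\infty$, then for any estimators $T_n$ with values in $[0,1]$ there is a concave $f\in\mathcal C^M$ with
\[ \limsup_{n\to\infty}\mathbf E_f|T_n-s_2(f)|\ge\tfrac12. \]
\item If $\sigma$ is any location-scale equivariant rule, $\sigma(A(f))$ has no consistent estimator over the $C^\infty$ functions. For the location equivariant rule of Theorem \ref{t3}(iii) it has one over all Lipschitz functions.
\end{enumerate}
\end{thm}
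\begin{proof}
For Lipschitz $f$, the regressogram $f_n$ with cells of side of order $n^{-1/(d+2)}$ satisfies $\|f_n-f\|_\infty=o_{\mathbf P}(1/\log n)$. We take $r_n=1/\log n$.

(i) \citet{rsw} prove that the restrictions to a cube of the functions in a strongly log-convex quasianalytic class generate a polynomially bounded o-minimal structure. So $f$ is tame, and Lemma \ref{near}(ii) applies.

(ii) Since the series converges, there is a nonzero, nonnegative, compactly supported $b$ on $\R$ with $|b^{(j)}|\le C^{j+1}M_j$ for all $j$ \citep[Theorem 1.3.5]{ho}. Translate it so that its support starts at $0$. In (\ref{series}) take the $\phi$ that vanishes on $(-\infty,0]$ and has $\phi''=b$. The $M_j$ are nondecreasing and the coefficients of the $\ell_i$ are bounded by $1$, so every $f_p$ belongs to $\mathcal C^M$. Use the sets
\[ F_p=(\{1\}\times[0,1])\cup([1-\tau(p),1]\times\{1\}), \]
with the remaining coordinates equal to zero. Then $s_2(f_p)=\mathbf 1_{\mathbb Q}(p)$, and Lemma \ref{test} gives the bound.

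(iii) Take the family of Theorem \ref{t2}(i). Given a consistent estimator, the indicator that its $j$-th coordinate is closer to $b$ than to $c$ would contradict Lemma \ref{test}. For the rule of Theorem \ref{t3}(iii), the estimator $\sigma(\hat A_0)$ is consistent by (\ref{sandwich}) and the last assertion of that theorem.
\end{proof}

\noindent\textbf{Remark:} The constant in (ii) is the best possible, since the estimator $T_n=1/2$, which ignores the data, never errs by more than $1/2$.

\end{document}
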